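\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\arcsinh}{arcsinh}

\begin{document}

\begin{center}
{\Large\bf A high-dimensional Kolmogorov--Szeg\H{o} formula for regression with time-dependent errors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent Abstract: With $n$ observations, $r$ predictors and an $l_1$ bound on the coefficients, a regression with independent errors can be predicted at the rate $\sqrt{\log r/n}$, however the predictors are correlated. We determine what replaces this result when the errors are dependent. For every Gaussian error covariance we give an explicit bound on the minimax prediction risk, in logarithmic and in squared loss. For $\log r\gg\log n$ the bound is exact up to a factor $1+o(1)$ and a term of order $\log r/n$. For stationary errors, the best logarithmic score is given by the Kolmogorov--Szeg\H{o} formula applied to an explicit modification of the error spectrum. The proof rests on a sharp inequality between mutual information and Gaussian width. Autoregressive terms turn out to affect only the constant in the risk, whereas moving average terms can change the rate. With lagged responses and unknown ARMA errors of moving average order $d$, the minimax mean squared prediction error is of order $(\log r/n)^{1/(2d+2)}$. A polynomial-time algorithm attains this rate without any mixing condition on the predictors.

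\medskip
\noindent Keywords: time series, high dimensional models, minimax prediction, Gaussian width

\section{Introduction}

This paper asks how well a time series can be predicted from a large number of explanatory variables when the errors are serially dependent. For independent errors, an $l_1$ bound on the coefficients is enough for consistent prediction \cite{GR}. In particular, \cite{Chatterjee} bounds the in-sample error of the lasso by $2K\sigma\sqrt{2\log(2r)/n}$ for predictors bounded by one, where $K$ is the $l_1$ radius. The order of this bound is optimal \cite{Tsybakov,RWY}, and exact constants are known for orthogonal designs \cite{DJ}. In the time-dependent framework, \cite{WLT} studied penalised regression with autoregressive errors and \cite{WW} with ARMA errors, both in low dimensions. In high dimensions, \cite{BM} analysed the lasso with dependent errors, \cite{NG} a generalised least squares version with autoregressive errors, and \cite{Wilms} invertible vector ARMA models. Haselimashhadi and Vinciotti \cite{HV} argued that moving average errors are difficult to work with, and proposed instead the REGARMA model
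\[
y_t=x_t'\beta+\sum_{j=1}^p\phi_jy_{t-j}+\sum_{i=1}^q\theta_i\epsilon_{t-i}+e_t .
\]
They extended the bound of \cite{Chatterjee} to this model, treating the lagged errors as observed regressors.

These works give sufficient conditions for particular estimators. They leave open what the best possible prediction error is and how it depends on the dynamics. General minimax theory expresses such risks, up to constant factors, through covering numbers of the whitened model \cite{YB,Mourtada,Neykov}, which still have to be evaluated and maximised over designs. The difficulty is that a forecast uses past errors, and these are known only as well as $\beta$ is.

We answer the question for the model
\begin{equation}\label{model}
\phi(L)y_t=x_t'\beta+\epsilon_t,\qquad \beta\in\R^r,\quad\|\beta\|_1\le K,
\end{equation}
with standardised predictors and arbitrary Gaussian errors. Write $\langle g\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}g$, and suppose that the errors have spectral density $f$, normalised so that $\E\epsilon_t^2=\langle f\rangle$. When $\beta$ is known, the Kolmogorov--Szeg\H{o} formula says that the best average logarithmic score is $\frac12\langle\log(2\pi ef)\rangle$. We show that when $\beta$ is unknown, $\log n\ll\log r\ll n$ and $K\sqrt{\log(2r)/(2n)}\to\lambda$, the minimax score is given by the same formula with $f$ replaced by
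\begin{equation}\label{flambda}
f_\lambda=\begin{cases}\big(a+\sqrt{a^2-f}\,\big)^2&\text{where }f<a^2,\\ f&\text{elsewhere,}\end{cases}
\qquad\text{with $a$ defined by }\Big\langle\sqrt{(a^2-f)_+}\Big\rangle=\lambda .
\end{equation}
The price of high dimensionality is therefore set by the troughs of the spectrum. Moving average terms can produce zeros of $f$, and these slow down the rate. This gives a statistical reason for the distinction that \cite{HV} drew on computational grounds. The formula resembles water-filling in channel coding \cite{CT}, in estimation over ellipsoids \cite{Pinsker} and in robust prediction \cite{Franke}. It differs in that the troughs are turned into peaks and not merely levelled.

Section \ref{sec:model} defines the risks and Section \ref{sec:theory} states the results. Section \ref{sec:alg} describes the algorithm, Section \ref{sec:ex} gives examples and Section \ref{sec:concl} concludes. The proofs are in the Appendix.

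\section{Prediction under an $l_1$ constraint}\label{sec:model}

In (\ref{model}), $L$ is the lag operator and $\phi$ is a real polynomial of degree at most $p$ with $\phi(0)=1$. By ARMA errors we mean the stationary solution of
\begin{equation}\label{arma}
\theta(L)\epsilon_t=\psi(L)e_t,\qquad e_t\overset{iid}{\sim}N(0,\sigma^2),
\end{equation}
where $\theta(0)=\psi(0)=1$, $\deg\theta\le q$ and $\deg\psi\le d$. In this case we require that $\phi$ and $\theta$ have no zeros in $|z|\le1$ and that $\psi$ has none in $|z|<1$. REGARMA is the case $d=0$, and the model of \cite{WW} is the case $p=0$.

Let $N(y_t^\circ,\sigma_t^2)$ be the true conditional law of $y_t$ given $y_1,\dots,y_{t-1}$. We consider two losses,
\[
\mathcal L_1=\frac1n\sum_{t=1}^n\KL\big(N(y_t^\circ,\sigma_t^2)\,\|\,\hat p_t\big),\qquad
\mathcal L_2=\frac1n\sum_{t=1}^n\frac{(\hat y_t-y_t^\circ)^2}{\sigma_t^2}.
\]
Here $\hat p_t$ is a density forecast made from $y_1,\dots,y_{t-1}$, so $\E\mathcal L_1$ is the excess logarithmic score. The fitted values $\hat y_t$ may use the whole sample, so $\mathcal L_2$ is the in-sample prediction error of \cite{Chatterjee,HV} in units of the innovation variance. The minimax risks are
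\[
R_j=\sup_X\ \inf\ \sup_{\|\beta\|_1\le K}\E\mathcal L_j,\qquad j=1,2 .
\]
The outer supremum is over $n\times r$ design matrices whose columns have Euclidean norm at most $\sqrt n$. The infimum is over all procedures, which may depend on $X$, $K$ and the dynamics. We return below to the cost of not knowing the dynamics or the future predictors.

\subsection{Matrix representation}

Put $y_t=0$ for $t\le0$, let $Y=(\phi(L)y_t)_{t\le n}$, and let $\Gamma$ be the covariance matrix of the errors. Then
\begin{equation}\label{matrix}
Y=v+\epsilon,\qquad\epsilon\sim N(0,\Gamma),\qquad v\in\mathcal T,
\end{equation}
with $\mathcal T=\{X\beta:\|\beta\|_1\le K\}$. A sequence of density forecasts corresponds to a joint law $Q$ for $Y$. Through the Cholesky factor of $\Gamma$, fitted values correspond to an estimate $\hat v$. Under these correspondences
\[
n\E\mathcal L_1=\KL\big(N(v,\Gamma)\,\|\,Q\big),\qquad n\mathcal L_2=(\hat v-v)'\Gamma^{-1}(\hat v-v).
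\]
If $v$ is replaced by a random vector $V$, the Bayes risk for $n\mathcal L_1$ is the mutual information $I(V;Y)$.

Let $s_1^2,\dots,s_n^2$ be the eigenvalues of $\Gamma$. Put $U_1(\rho)=\rho$ and $U_2(\rho)=1-e^{-2\rho}$, and define
\begin{equation}\label{C}
C_j(\Gamma,\lambda)=\max\Big\{\frac1n\sum_{i=1}^nU_j(\rho_i):\ \rho_i\ge0,\ \frac1n\sum_{i=1}^ns_i\sinh\rho_i\le\lambda\Big\}.
\end{equation}
This is increasing and concave in $\lambda$. By Lagrange duality,
\begin{equation}\label{dual}
C_j(\Gamma,\lambda)=\min_{a>0}\Big\{\frac\lambda a+\frac1n\sum_{i=1}^nG_j(s_i/a)\Big\},\qquad
G_j(x)=\max_{\rho\ge0}\{U_j(\rho)-x\sinh\rho\}.
\end{equation}
Throughout, logarithms are natural and
\[
\lambda_n=K\sqrt{\frac{\log(2r)}{2n}} .
\]

\section{Theoretical properties of the minimax risk}\label{sec:theory}

\subsection{Assumptions}

Each result uses some of the following assumptions.
\begin{enumerate}[label=(\alph*)]
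\item The errors are Gaussian with a positive definite covariance matrix $\Gamma$, the design is fixed, and $y_t=0$ for $t\le0$.
\item As $n\to\infty$, $\log r/\log n\to\infty$ and $\log r/n\to0$.
\item The predictors are stationary, ergodic and independent of the errors, and $|x_{ti}|\le1$.
\item The errors follow (\ref{arma}), the zeros of $\phi$ and $\theta$ have modulus at least $1+\kappa$ for a given $\kappa>0$, and $y_t$ is the stationary solution of (\ref{model}).
\end{enumerate}
Assumptions (a) and (b) are used for the exact constants, and (c) and (d) for the rate in Section \ref{sec:unknown}. No restricted eigenvalue or mixing condition is imposed.

\subsection{The minimax risk for an arbitrary error covariance}

The upper bound holds for any set of regression functions. The Gaussian width of $\mathcal T\subset\R^n$ is $w(\mathcal T)=\E\sup_{v\in\mathcal T}v'W$, where $W\sim N(0,I_n)$.

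\begin{theorem}\label{th:upper}
Let $\mathcal T$ be any compact set with $w(\mathcal T)\le2n\lambda$. Then in model (\ref{matrix}),
\[
\inf\ \sup_{v\in\mathcal T}\E\mathcal L_j\le C_j(\Gamma,\lambda),\qquad j=1,2 .
\]
In particular, under (a), $R_j\le C_j(\Gamma,\lambda_n)$ for all $n$, $r$, $K$ and $\Gamma$.
\end{theorem}

The closest earlier inequality that we know of is for $\Gamma=I_n$, where $n\E\mathcal L_1\le w(\mathcal T)$ is achievable by the results of \cite{Mourtada}, which bound the larger, pointwise regret. In that case Theorem \ref{th:upper} gives $n\arcsinh(w/2n)\le w/2$. The next theorem shows that $l_1$ balls attain the bound for every covariance matrix.

\begin{theorem}\label{th:lower}
For every $\eta>0$ there is a constant $B_\eta$, depending on $\eta$ only, such that under (a), for all $n$, $K$, $\Gamma$ and $r\ge(2n)^{B_\eta}$,
\[
R_j\ge(1-\eta)\,C_j(\Gamma,\lambda_n)-B_\eta\frac{\log r}{n},\qquad j=1,2 .
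\]
\end{theorem}

Hence, under (b), $R_j/C_j(\Gamma,\lambda_n)\to1$ along any sequence of problems in which $C_j(\Gamma,\lambda_n)$ is of larger order than $\log r/n$, the cost of selecting a single predictor.

\begin{remark}\label{rem}
The forecasts of Theorem \ref{th:upper} use the whole design matrix. There are also explicit forecasts in which $\hat p_t$ depends on the design only through $x_1,\dots,x_t$, and which satisfy $\E\mathcal L_1\le2C_1(\Gamma,\lambda_n)+\log(2r)/n$.
\end{remark}

\subsection{The minimax risk for stationary errors}

For a spectral density $f$ with $\langle\log f\rangle>-\infty$, let
\[
c_j(f,\lambda)=\inf_{a>0}\big\{\lambda/a+\langle G_j(\sqrt f/a)\rangle\big\}.
\]

\begin{theorem}\label{th:szego}
Assume (a) and (b). Let the errors be stationary with spectral density $f$, where $\langle\log f\rangle>-\infty$, and let $\lambda_n\to\lambda\in(0,\infty)$. Then $R_j\to c_j(f,\lambda)$ for $j=1,2$. With $f_\lambda$ as in (\ref{flambda}),
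\[
c_1(f,\lambda)=\tfrac12\langle\log f_\lambda\rangle-\tfrac12\langle\log f\rangle .
\]
\end{theorem}

Theorem \ref{th:szego} allows long memory. It describes the critical radius $K\asymp\sqrt{n/\log r}$. We next keep $K$ fixed and consider ARMA errors. Let $\mu$ be the largest multiplicity of a zero of $\psi$ on the unit circle, with $\mu=0$ if there is none. For $\mu\ge1$, let $\omega_k\in(-\pi,\pi]$ be the frequencies of the zeros of multiplicity $\mu$, so that $\sqrt{f(\omega)}\sim b_k|\omega-\omega_k|^\mu$ as $\omega\to\omega_k$. Put
\[
D=\frac1\pi\sum_kb_k^{-1/\mu},\qquad
J_j=\int_0^\infty\frac{U_j'(\rho)^{1+1/\mu}}{(\cosh\rho)^{1/\mu}}\,d\rho .
\]

\begin{theorem}\label{th:arma}
Assume (a) and (b), and fix $K$, $\phi$ and the ARMA errors (\ref{arma}). Then for $j=1,2$,
\[
R_j\sim\begin{cases}
U_j'(0)\,\lambda_n/\sqrt{\min f},&\mu=0,\\[1mm]
\big\{(\mu+1)(DJ_j)^\mu\lambda_n\big\}^{1/(\mu+1)},&\mu\ge1 .
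\end{cases}
\]
For $j=1$, this risk is attained, including the constant, by forecasts that do not depend on $\phi$, $\theta$, $\psi$, $\sigma$ or the orders.
\end{theorem}

The risk is thus of order $(\log r/n)^{1/(2\mu+2)}$. The slower rate is not caused by the estimation of the ARMA parameters, since it holds when they are known.

\subsection{Mean squared prediction error when the dynamics are unknown}\label{sec:unknown}

Finally we consider a point forecast $\hat y_{n+1}$ based on $y_1,\dots,y_n$ and $x_1,\dots,x_{n+1}$ only. Let $MSPE=\E(y_{n+1}-\hat y_{n+1})^2-\sigma^2$.

\begin{theorem}\label{th:mspe}
Fix $p,q,d\ge0$ and $K,\sigma,\kappa>0$. For all large $n$ and all $n\le r\le e^n$,
\[
\inf_{\hat y_{n+1}}\ \sup\ MSPE\ \asymp\ \Big(\frac{\log r}{n}\Big)^{1/(2d+2)} .
\]
The supremum is over $\|\beta\|_1\le K$ and over all $\phi,\theta,\psi$ and laws of the predictors that satisfy (c) and (d). The constants depend only on $p,q,d,K,\sigma,\kappa$. The algorithm of Section \ref{sec:alg} attains the upper bound.
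\end{theorem}

For REGARMA this gives the rate $\sqrt{\log r/n}$ out of sample, with a forecast that does not need the unobserved errors. For $d\ge1$, no method achieves that rate uniformly over the model.

\section{Algorithm}\label{sec:alg}

The algorithm regresses $y_t$ on lags of the response and of the predictors, and never fits a moving average. Put
\[
m=\big\lceil(n/\log r)^{1/(2d+2)}\big\rceil,\qquad H=dm+p+q,\qquad\tau=1/(4m),
\]
\[
B_x=2^qKm^d,\qquad B_y=2^{p+q}m^{\max(d-1/2,\,0)}.
\]
Let $\mathbf y_t=(y_{t-1},\dots,y_{t-H})'$ and $\mathbf x_t=(x_t',\dots,x_{t-H}')'$. Let $\mathcal Z$ be the set of the $2r(H+1)$ signed coordinate vectors of the same dimension as $\mathbf x_t$.

\emph{First step.} A run starts at some time $t_0$ with $\mathbf a_{t_0}=0$ and with $\pi_{t_0}$ uniform on $\mathcal Z$. At each $t\ge t_0$ it forecasts
\[
\hat y_t=\mathbf a_t'\mathbf y_t+\mathbf b_t'\mathbf x_t,\qquad\mathbf b_t=B_x\sum_{z\in\mathcal Z}\pi_t(z)z .
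\]
With $g_t=\hat y_t-y_t$, it then updates
\[
\mathbf a_{t+1}=\Pi\Big(\mathbf a_t-\frac{\tau g_t}{H+1}\mathbf y_t\Big),\qquad
\pi_{t+1}(z)\propto\pi_t(z)\exp(-\tau g_tz'\mathbf x_t/B_x),
\]
where $\Pi$ is the projection onto the Euclidean ball of radius $B_y$.

\emph{Second step.} Start one run at each $t_0=H+1,\dots,n+1$, and average their forecasts of $y_{n+1}$.

This takes $O(n^2r(H+1))$ operations. The two updates are those of \cite{Zinkevich} and \cite{KW}. Averaging over starting times, which replaces mixing by stationarity, is a device used in \cite{HJW}.

\section{Examples}\label{sec:ex}

For independent errors, (\ref{C}) gives
\[
C_1=\arcsinh(\lambda/\sigma),\qquad\sigma^2C_2=2\lambda\big(\sqrt{\sigma^2+\lambda^2}-\lambda\big).
\]
For small $\lambda_n$, the second expression is asymptotic to $K\sigma\sqrt{2\log(2r)/n}$, half the bound of \cite{Chatterjee}. For large $\lambda_n$ it tends to $\sigma^2$, the risk of using $y_t$ as its own fitted value.

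In the remaining examples $K$ is fixed and (b) holds. For REGARMA, $\mu=0$ and Theorem \ref{th:arma} gives
\[
\sigma^2R_2\sim K\sigma\max_{|z|=1}|\theta(z)|\,\sqrt{2\log r/n}.
\]
For the over-differenced errors $\epsilon_t=e_t-e_{t-1}$ we have $\mu=1$, $D=1/(\pi\sigma)$, $J_1=\pi/2$ and $J_2=2\pi-16/3$. Hence
\[
R_1\sim\Big(\frac{K^2\log r}{2n\sigma^2}\Big)^{1/4},\qquad R_2\sim2\sqrt{1-\frac8{3\pi}}\ R_1 .
\]
The seasonal polynomial $\psi(z)=(1-z)(1-z^{12})$ has $\mu=2$, and the exponent falls to $1/6$.

\section{Conclusion}\label{sec:concl}

We have found the minimax prediction risk of $l_1$ constrained regression for an arbitrary Gaussian error covariance. It is governed by the smallest eigenvalues of that covariance. As a result, lagged responses and autoregressive errors preserve the rate of the independent case, and moving average errors in general do not. Three questions remain open: the exact constant when $r$ is polynomial in $n$, whether the factor $2$ in Remark \ref{rem} can be removed, and whether the exact constants can be attained in polynomial time.

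\section{Appendix (Proofs)}

We write $h$ for differential entropy and $\Phi$ for the standard normal distribution function. The first lemma uses the coordinatewise monotone transport of \cite{Talagrand}, which \cite{Rioul} applied to entropy inequalities. The bound $s_ig'\le1$ in its proof is a one-dimensional case of a gradient estimate in \cite{BL}.

\begin{lemma}\label{lem:key}
Let $V$ take values in a compact set $\mathcal T\subset\R^n$. Let $Y_i=V_i+s_iZ_i$, where $Z\sim N(0,I_n)$ is independent of $V$. Then there are $\rho_i\ge0$ such that
\[
I(V;Y)=\sum_i\rho_i,\qquad
\E\big(V_i-\E[V_i|Y]\big)^2\le s_i^2(1-e^{-2\rho_i}),\qquad
2\sum_is_i\sinh\rho_i\le w(\mathcal T).
\]
\end{lemma}

\begin{proof}
Fix $i$ and condition on $Y_1,\dots,Y_{i-1}$. Write $\E_i$ for the conditional expectation. Conditionally, $V_i$ is bounded, and $Z_i$ is standard normal and independent of $V_i$. Let
\[
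F(y)=\E_i\Phi\big((y-V_i)/s_i\big),\qquad g=\Phi^{-1}\circ F,\qquad W_i=g(Y_i).
\]
The variable $W_i$ is a function of $Y_1,\dots,Y_i$ and is conditionally standard normal. Hence $W\sim N(0,I_n)$.

The function $\mathcal I=\Phi'\circ\Phi^{-1}$ is concave, because $\mathcal I''=-1/\mathcal I$. By Jensen's inequality,
\[
s_iF'(y)=\E_i\,\mathcal I\big(\Phi((y-V_i)/s_i)\big)\le\mathcal I(F(y))=\Phi'(g(y)).
\]
Since $F'=\Phi'(g)g'$, this says that $0<s_ig'\le1$. Put $\xi_i=-\log(s_ig'(Y_i))\ge0$ and $\rho_i=\E\xi_i$. Then
\[
h(Y_i|Y_1,\dots,Y_{i-1})=-\E\log\Phi'(W_i)-\E\log g'(Y_i)=h(s_iZ_i)+\rho_i .
\]
Summing over $i$ gives the first claim.

The function $g^{-1}$ is smooth and increasing, and $g^{-1}(x)-s_ix$ is bounded. Gaussian integration by parts, once in $W_i$ and once in $Z_i$, gives
\[
\E[Y_iW_i]=\E(g^{-1})'(W_i)=s_i\E e^{\xi_i},\qquad
\E[Z_iW_i]=s_i\E g'(Y_i)=\E e^{-\xi_i}.
\]
By the second identity, $\E[Z_iW_i]\ge e^{-\rho_i}$. The estimate $Y_i-s_ie^{-\rho_i}W_i$ of $V_i$ therefore has mean squared error $s_i^2\E(Z_i-e^{-\rho_i}W_i)^2\le s_i^2(1-e^{-2\rho_i})$. This proves the second claim.

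Together, the two identities give $\E[V_iW_i]=2s_i\E\sinh\xi_i$. This is at least $2s_i\sinh\rho_i$, since $\sinh$ is convex on $[0,\infty)$. The third claim follows from $\E V'W\le w(\mathcal T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Rotate to an eigenbasis of $\Gamma$, which leaves $w(\mathcal T)$ unchanged. By Lemma \ref{lem:key}, every prior on $\mathcal T$ has Bayes risk at most $C_j(\Gamma,\lambda)$. For a Gaussian mean in a compact set, the minimax risk equals the largest Bayes risk, both for Kullback--Leibler loss \cite{Haussler} and for quadratic loss \cite{Wald}. For the $l_1$ ball, with $X_k$ the columns of $X$,
\[
w(\mathcal T)=K\,\E\max_k|X_k'W|\le K\sqrt{2n\log(2r)}=2n\lambda_n .
\]

For later use we note that the minimax $Q$ for $j=1$ can be taken to be a mixture of the laws $N(v,\Gamma)$, $v\in\mathcal T$. Indeed, $I(V;Y)$ is weakly continuous in the prior, so it has a maximiser. Let $Q$ be the corresponding law of $Y$. The derivative of $I(V;Y)$ towards a point mass at $v$ is $\KL(N(v,\Gamma)\|Q)-I(V;Y)$, and it cannot be positive.
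\end{proof}

For the lower bound we arrange the columns of $X$ in sections, as in sparse superposition codes \cite{JB}. A \emph{dictionary} is a finite list of \emph{sections}, each consisting of at most $M$ vectors. Its \emph{size} is the sum, over the sections, of the largest norm in the section. It \emph{represents} every sum made of one convex combination from each section. Rescale the nonzero vectors to norm $\sqrt n$ and take them as the columns of $X$. If the size is at most $K\sqrt n$, then every represented vector equals $X\beta$ for some $\beta$ with $\|\beta\|_1\le K$.

\begin{lemma}\label{lem:block}
Let $0<\eta\le1/4$, $A>0$ and $j\in\{1,2\}$. There is $B=B(\eta,A)$ with the following property. Suppose that $0<\rho\le A$, $\ell=\log M\ge B$, $M\ge BN$ and $N\rho\ge B\ell$. Then there is a dictionary in $\R^N$ with at most $Ne^{2A}$ sections and size at most
\[
(1+\eta)\sqrt{2/\ell}\ N\sinh\rho ,
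\]
and a prior on the vectors it represents, whose Bayes risk for $N\mathcal L_j$ under $N(0,I_N)$ errors is at least $(1-\eta)NU_j(\rho)$.
\end{lemma}

\begin{proof}
Here $o(1)$ refers to $B\to\infty$, uniformly in $\rho$, $N$ and $M$. Put
\[
P=e^{2\rho}-1,\qquad k=\Big\lceil\frac{(1+\eta)NP}{2\ell}\Big\rceil,\qquad\nu^2=\frac{P}{(1+P)k}.
\]
Then $k=(1+\eta+o(1))NP/(2\ell)$, $k\le Ne^{2A}\le M$, $k\ell=O(N\rho)$, and $P/k\le2\ell/N=o(1)$.

We generate the response first and the dictionary afterwards. Take independent variables $Y\sim N(0,(1+P)I_N)$, $\zeta_{li}\sim N(0,I_N)$ and $\iota_l$ uniform on $\{1,\dots,M\}$, for $l\le k$ and $i\le M$. Define
\[
z_{li}=\nu\zeta_{li}+\nu^2Y\,1\{i=\iota_l\},\qquad\mathcal D=(z_{li}),\qquad V=\sum_lz_{l\iota_l},\qquad Z=Y-V .
\]
Given $\iota$, these vectors are jointly Gaussian, and $Z=Y/(1+P)-\nu\sum_l\zeta_{l\iota_l}$. Each coordinate of $Z$ has variance $1/(1+P)+k\nu^2=1$, and its covariance with the same coordinate of $z_{l\iota_l}$ is $\nu^2-\nu^2=0$. Hence $Z\sim N(0,I_N)$ is independent of $(\mathcal D,\iota)$. Given $\mathcal D$, we are therefore in the model $Y=V+Z$, and we take as prior the conditional law of $V$ given $\mathcal D$.

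\emph{Size.} Given $\iota$, each $z_{li}$ is an isotropic Gaussian vector with coordinate variance $\nu^2$ or $\nu^2(1+P/k)$. Differences within a section are isotropic with coordinate variance $(2+o(1))\nu^2$. There are at most $M^3$ vectors and differences in all. The norm of an $N(0,I_N)$ vector differs from $\sqrt N$ by more than $1+\sqrt{10\ell}=o(\sqrt N)$ with probability at most $2M^{-5}$. So there is an event $\mathcal E$, determined by $\mathcal D$ and of probability at least $1-1/M$, on which
\[
\|z_{li}\|\le(1+o(1))\nu\sqrt N,\qquad\|z_{li}-z_{li'}\|^2\ge(2-o(1))\nu^2N\quad(i\ne i').
\]
On $\mathcal E$, the size is at most $(1+o(1))\sqrt{kNP/(1+P)}$. This is within the stated bound, because $P/\sqrt{1+P}=2\sinh\rho$.

\emph{Likelihood ratios.} Let $\Lambda_{li}=\exp(Y'z_{li}-\nu^2\|Y\|^2/2)$, $\Lambda_l^*=\Lambda_{l\iota_l}$ and $\bar\Lambda_l=M^{-1}\sum_i\Lambda_{li}$. Given $Y$, the sections are independent, and section $l$ has density $\bar\Lambda_l$ with respect to $M$ independent $N(0,\nu^2I_N)$ vectors. The variable
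\[
\log\Lambda_l^*=\nu^2\|Y\|^2/2+\nu Y'\zeta_{l\iota_l}
\]
has mean $NP/(2k)\le\ell/(1+\eta)$ and variance $N(P/k)^2/2+NP/k\le4\ell$.

\emph{The case $j=1$.} Jensen's inequality over the vectors with $i\ne\iota_1$ gives
\[
I(\mathcal D;Y)\le k\,\E\log\bar\Lambda_1\le k\,\E\log(1+\Lambda_1^*/M)\le k(\log2+2\sqrt\ell)=o(N\rho).
\]
Thus $I(V;Y|\mathcal D)=h(Y)-I(\mathcal D;Y)-h(Z)=(1-o(1))N\rho$. For each value of $\mathcal D$ the information is at most $k\ell$, so the complement of $\mathcal E$ contributes at most $k\ell/M=o(N\rho)$. Some dictionary in $\mathcal E$ therefore has the required risk.

\emph{The case $j=2$.} Given $(\mathcal D,Y)$, the $\iota_l$ are independent with probabilities proportional to $\Lambda_{li}$. Let $\iota'$ be a conditionally independent copy. Then $\Pr(\iota_l=\iota_l')=\E[\Lambda_l^*/(M\bar\Lambda_l)]$. The ratio is at most one. By Chebyshev's inequality, $\Lambda_l^*/M\to0$ in probability. Also $\Pr(\bar\Lambda_l\le x)\le x$, since $\bar\Lambda_l$ is the density of the true law. Hence $\Pr(\iota_l=\iota_l')=o(1)$. The Bayes risk, integrated over $\mathcal E$, is
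\[
\tfrac12\sum_l\E\big[\|z_{l\iota_l}-z_{l\iota'_l}\|^2\,1_{\mathcal E}\big]\ge(1-o(1))k\nu^2N=(1-o(1))N(1-e^{-2\rho}).
\]
Again some dictionary in $\mathcal E$ has the required risk.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Work in an eigenbasis of $\Gamma$, fix $j$ and let $\eta\le1/4$. Let $\rho(x)$ be the maximiser in the definition of $G_j(x)$. It is continuous and nonincreasing, vanishes for $x\ge2$, and tends to infinity as $x\to0$. Choose $\delta\le\eta^2/4$ so small that $A=\rho(\delta)\ge2/\eta$, and take $B$ from Lemma \ref{lem:block}. Let $M=\lfloor r^{1-\eta}\rfloor$ and $\ell=\log M$. If $B_\eta$ is large enough, then
\[
\ell\ge\max(B,3),\qquad M\ge Bn,\qquad n(e^{2A}+1)M\le r,\qquad\log(2r)\le(1+\eta)^2\ell .
\]
For $a>0$ put
\[
\rho_i=\rho(s_i/a),\qquad\Sigma=\sum_iU_j(\rho_i),\qquad T=\sum_i(s_i/a)\sinh\rho_i .
\]
Since $G_j\ge0$, we have $T\le\Sigma$. By continuity we can choose $a$ such that
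\begin{equation}\label{choice}
a(T+7\eta\Sigma+\ell)=n\lambda_n .
\end{equation}
Then (\ref{dual}) gives
\begin{equation}\label{Cbound}
nC_j(\Gamma,\lambda_n)\le n\lambda_n/a+\Sigma-T=(1+7\eta)\Sigma+\ell .
\end{equation}
We split the coordinates into groups and build a dictionary and a prior on each. The priors are independent, so the Bayes risks add up. Coordinates with $s_i\ge2a$ are not used.

\emph{Coordinates with $\delta a<s_i<2a$.} Divide these into groups within which the $s_i$ differ by a factor of at most $1+\eta$. The number of groups is bounded in terms of $\eta$. Consider a group with $N$ members, and let $\bar\rho\le A$ be the average of its $\rho_i$. If $N\bar\rho<B\ell$, discard the group. Its share of $\Sigma$ is at most $2B\ell$.

Otherwise apply Lemma \ref{lem:block} with $\rho=\bar\rho$. Multiply the dictionary by the largest $s_i$ of the group if $j=1$, and by the smallest if $j=2$. Adding independent noise decreases the information and increases the quadratic Bayes risk. By the concavity of $U_j$, the Bayes risk of the group is thus at least $(1-\eta)(1+\eta)^{-2}\sum U_j(\rho_i)$. By the convexity of $\sinh$, the size is at most
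\begin{equation}\label{size}
(1+\eta)^2\sqrt{2/\ell}\ \sum s_i\sinh\rho_i .
\end{equation}
Both sums run over the group.

\emph{Coordinates with $s_i\le\delta a$.} Let there be $N_0$ of these. Each has $U_j(\rho_i)\ge1/2$, so $N_0\le2\Sigma$. Let $b=\lfloor\log_2M\rfloor\in[\ell,2\ell]$, and split them into $\lceil N_0/b\rceil$ blocks of at most $b$ coordinates. For each block, form the section of all vectors supported on it with entries $\pm\eta a$. These sections represent the cube $[-\eta a,\eta a]^{N_0}$, and their size is at most
\[
\eta a\sqrt b\,(N_0/b+1)\le\sqrt{2/\ell}\ \eta a(N_0+\ell).
\]

For $j=2$, give the coordinates independent priors with density proportional to $\cos^2(\pi v/(2\eta a))$ on $[-\eta a,\eta a]$. The Fisher information of this density is $\pi^2/(\eta a)^2$. By the van Trees inequality, each coordinate contributes at least $(1+\pi^2\delta^2/\eta^2)^{-1}\ge(1-\eta)U_2(\rho_i)$.

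For $j=1$, we have $\cosh A=1/\delta$. Let $\epsilon^+\sim N(0,\delta^2a^2I_{N_0})$. Apply Lemma \ref{lem:block} with $\rho=A$ and multiply the dictionary by $\delta a$. This gives a random vector $V$ with
\[
I(V;V+\epsilon^+)\ge(1-\eta)N_0A-B\ell .
\]
If $N_0A<B\ell$, take $V=0$ instead. The size obeys (\ref{size}), because $\delta a\sinh A=a\tanh A\le a\tanh\rho_i=s_i\sinh\rho_i$. Our prior is the law of $V+V^+$, where $V^+$ is independent and uniform on $[-\delta a,\delta a]^{N_0}$. Since $\epsilon^+$ is distributed as $\epsilon$ plus independent noise,
\begin{align*}
h(V+V^++\epsilon)&=I(V;V+V^++\epsilon)+h(V^++\epsilon)\\
&\ge I(V;V+V^++\epsilon^+)+h(V^+)\\
&\ge h(V+\epsilon^+)-h(V^++\epsilon^+)+h(V^+)\ \ge\ h(V+\epsilon^+)-N_0 .
\end{align*}
The last step uses the Gaussian bound on entropy and $\frac12\log(2\pi e/3)<1$. Moreover, $\rho_i\le\log(2a/s_i)\le1+A+\log(\delta a/s_i)$. The Bayes risk of this group is therefore at least
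\begin{align*}
I(V;V+\epsilon^+)+\sum\log(\delta a/s_i)-N_0&\ge\sum\rho_i-N_0(\eta A+2)-B\ell\\
&\ge(1-2\eta)\sum\rho_i-B\ell .
\end{align*}

\emph{Combining the groups.} There are at most $n(e^{2A}+1)$ sections, hence at most $r$ vectors. Any remaining columns of $X$ are set to zero. The total size, multiplied by $\sqrt{\log(2r)/2}$, is at most
\[
(1+\eta)a\big\{(1+\eta)^2T+\eta(2\Sigma+\ell)\big\}\le a(T+7\eta\Sigma+\ell).
\]
By (\ref{choice}), the size is at most $K\sqrt n$. So the prior is supported on $\{X\beta:\|\beta\|_1\le K\}$, and $nR_j\ge(1-3\eta)\Sigma-B'\ell$, where $B'$ depends only on $\eta$. By (\ref{Cbound}), $nR_j\ge(1-10\eta)nC_j(\Gamma,\lambda_n)-(B'+1)\ell$. Renaming $\eta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem}]
Let $a$ and $\rho_i$ be optimal in (\ref{dual}) and (\ref{C}) for $j=1$. Then $\cosh\rho_i=\max(1,a/s_i)$, and $T=n\lambda_n/a$ equals $\sum_i\tanh\rho_i$. Let $\Gamma_a$ be $\Gamma$ with each eigenvalue raised to $\max(s_i,a)^2$, and let $k=\lceil T/\log(2r)\rceil$. Let $Q$ be the uniform mixture of $N(X\bar\beta,\Gamma_a)$ over the $(2r)^k$ averages $\bar\beta$ of $k$ vertices of the $l_1$ ball. The law of the first $t$ coordinates under $Q$ involves only $x_1,\dots,x_t$.

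Following Maurey's argument, draw $k$ independent vertices with mean $\beta$. This shows that $\|X(\bar\beta-\beta)\|^2\le nK^2/k$ for some $\bar\beta$. Hence
\begin{align*}
\KL\big(N(X\beta,\Gamma)\|Q\big)&\le k\log(2r)+\frac{nK^2}{2ka^2}+\sum_i\big(\log\cosh\rho_i-\tfrac12\tanh^2\rho_i\big)\\
&\le\log(2r)+\sum_i\big(2\tanh\rho_i+\log\cosh\rho_i-\tfrac12\tanh^2\rho_i\big).
\end{align*}
As a function of $\rho_i$, the summand vanishes at zero and has derivative $2-2\tanh^2\rho_i+\tanh^3\rho_i\le2$. It is therefore at most $2\rho_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:szego}]
By Theorems \ref{th:upper} and \ref{th:lower}, it suffices to show that $C_j(\Gamma,\lambda_n)\to c_j(f,\lambda)$. Put
\[
\Psi_n(a)=\frac1n\sum_iG_j(s_i/a),\qquad\Psi(a)=\langle G_j(\sqrt f/a)\rangle .
\]
We use two classical facts about integrable $f$. The empirical law of the $s_i^2$ converges weakly to the law of $f(\omega)$ with $\omega$ uniform \cite{TZ}, and $n^{-1}\log\det\Gamma\to\langle\log f\rangle$ \cite{GS}.

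The function $G_2$ is bounded and continuous. We have $G_1(x)=\arccosh(1/x)-\sqrt{1-x^2}$ for $x\le1$ and $G_1(x)=0$ otherwise. So $G_1(x)+\log x$ is continuous on $[0,\infty)$ and grows logarithmically. Since $n^{-1}\sum s_i^2=\langle f\rangle$, it follows that $\Psi_n(a)\to\Psi(a)$ for each $a$. Hence $\limsup C_j\le c_j$.

Conversely, let $a_n$ be minimisers in (\ref{dual}), and pass to any subsequence along which $a_n\to a_*\in[0,\infty]$. Then $a_*>0$, because $C_j$ is bounded. Since $\Psi_n$ is nondecreasing, $\liminf C_j\ge\lambda/a_*+\Psi(a)\ge c_j+\lambda/a_*-\lambda/a$ for all $a<a_*$. Letting $a\uparrow a_*$ proves the convergence.

For $j=1$, the function $\lambda/a+\Psi(a)$ is convex in $1/a$, with derivative $\lambda-\langle\sqrt{(a^2-f)_+}\rangle$. Where this derivative vanishes, the value is $\langle\arccosh\max(1,a/\sqrt f)\rangle=\frac12\langle\log(f_\lambda/f)\rangle$.
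\end{proof}

\begin{proof}[Proof of Theorem \ref{th:arma}]
\emph{Comparison with the spectrum.} Let $F_n(s)=n^{-1}\#\{i:s_i<s\}$ and $F(s)=\langle1\{\sqrt f<s\}\rangle$. Let $\gamma_k$ be the autocovariances of the errors. The circulant matrix with entries $\sum_{k\in\mathbb Z}\gamma_{t-u+kn}$ has eigenvalues $f(2\pi l/n)$, $l=1,\dots,n$. It differs from $\Gamma$ by $E+E'$, where $E_{tu}=\sum_{k\ge1}\gamma_{t-u+kn}$. The sequence $(\gamma_k)_{k\ge1}$ satisfies a linear recurrence of order $\max(q,d)$, so $E$ has at most this rank. Also, $\{\sqrt f<s\}$ consists of a bounded number of intervals. By eigenvalue interlacing,
\[
\sup_s|F_n(s)-F(s)|=O(1/n).
\]

If $\mu\ge1$, then $F(s)\sim Ds^{1/\mu}$ as $s\to0$. If $\mu=0$, then $F$ vanishes near zero. The Fourier transform of a unit vector in $\R^n$ has squared modulus at most $n$, so $\min_is_i^2\ge s^2(1-nF(s))$ for every $s$. This gives $\min_is_i\ge cn^{-\mu}$ for some $c>0$.

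We have $-G_j'(x)=\sinh\rho(x)\le2/x$, and
\begin{equation}\label{Psi}
\Psi(a)=\int_0^2F(ax)\sinh\rho(x)\,dx .
\end{equation}
The same identity links $\Psi_n$ and $F_n$. Let $a_0=2\max\sqrt f$. For $a\le a_0$, splitting the integral at $s=cn^{-\mu}$ gives
\[
|\Psi_n(a)-\Psi(a)|\le2\int_0^{2a_0}|F_n(s)-F(s)|\frac{ds}s=O\Big(\frac{\log n}n\Big).
\]
For $a>a_0$, both $\Psi_n(a)$ and $\Psi(a)$ are at least $G_j(1/2)>0$, so these values of $a$ play no role as $\lambda_n\to0$. Thus $C_j(\Gamma,\lambda_n)=c_j(f,\lambda_n)+O(\log n/n)$.

\emph{Evaluation.} If $\mu=0$, then $\Psi(a)=0$ exactly when $a\le\sqrt{\min f}/U_j'(0)$. Since $\Psi$ is nondecreasing, $c_j(f,\lambda)\sim U_j'(0)\lambda/\sqrt{\min f}$ as $\lambda\to0$.

Let $\mu\ge1$. Note that $\rho(x)>\rho$ exactly when $x<U_j'(\rho)/\cosh\rho$. By (\ref{Psi}), dominated convergence and Fubini's theorem, as $a\to0$,
\[
\Psi(a)\sim Da^{1/\mu}\int_0^2x^{1/\mu}\sinh\rho(x)\,dx=\frac\mu{\mu+1}DJ_j\,a^{1/\mu}.
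\]
Minimising $\lambda/a+\Psi(a)$ gives $c_j(f,\lambda)\sim\{(\mu+1)(DJ_j)^\mu\lambda\}^{1/(\mu+1)}$. Since $K$ is fixed, $\log n/n$ and $\log r/n$ are $o(\lambda_n)$. The formula for $R_j$ now follows from Theorems \ref{th:upper} and \ref{th:lower}.

\emph{Unknown dynamics.} Let $\vartheta$ range over all $(\phi,\theta,\psi,\sigma)$ of all orders with rational coefficients, $\sigma>0$, and no zero of $\theta$ in $|z|\le1$. Give $\vartheta$ the weight $2^{-|\vartheta|}$, where $|\vartheta|$ is its length in a prefix code of length proportional to its number of binary digits. Let $q_\vartheta$ be the minimax mixture density for the covariance $\Gamma_\vartheta$, from the proof of Theorem \ref{th:upper}. We use the joint density proportional to $\sum_\vartheta2^{-|\vartheta|}q_\vartheta(\phi_\vartheta(L)y)$. The maps $y\mapsto\phi_\vartheta(L)y$ have unit Jacobian, so normalising can only increase this density.

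Fix $b>4\mu+2$. There is a $\vartheta$ within $n^{-b}$ of the true parameters with $|\vartheta|=O(\log n)$. Then $\|\Gamma_\vartheta-\Gamma\|=O(n^{-b})$ and $\|\Gamma^{-1}\|=O(n^{2\mu})$. So the two log determinants differ by $o(1)$ and the eigenvalue ratios are uniformly $1+o(1)$. By concavity in $\lambda$, $C_1(\Gamma_\vartheta,\lambda_n)\sim C_1(\Gamma,\lambda_n)$.

Write $\epsilon=\Gamma^{1/2}Z$. Since $\E\|y\|^2=O(n)$ and $\|\Gamma_\vartheta^{1/2}-\Gamma^{1/2}\|=O(n^{-b/2})$, the mean squared distance between $\phi_\vartheta(L)y$ and $X\beta+\Gamma_\vartheta^{1/2}Z$ is $O(n^{1-b})$. As $q_\vartheta$ is a Gaussian mixture,
\[
\|\nabla\log q_\vartheta(u)\|\le\|\Gamma_\vartheta^{-1}\|\,(\|u\|+K\sqrt n).
\]
The expectations of $\log q_\vartheta$ at those two vectors thus differ by $O(n^{2\mu+1-b/2})=o(1)$. Therefore $\E\mathcal L_1\le C_1(\Gamma_\vartheta,\lambda_n)+O(\log n/n)$, uniformly in $X$ and $\beta$.
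\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mspe}]
Below, $c$ and $C$ are positive constants depending only on $p,q,d,K,\sigma,\kappa$. Norms of polynomials are norms of their coefficient vectors. Note that $MSPE=\E\{\hat y_{n+1}-(y_{n+1}-e_{n+1})\}^2$.

\emph{Upper bound.} Write $\psi(z)=\prod_{i=1}^d(1-\alpha_iz)$ with $|\alpha_i|\le1$. Define the real polynomial
\[
\chi(z)=\prod_{i=1}^d\sum_{k=0}^{m-1}\Big(1-\frac km\Big)(\alpha_iz)^k,\quad\text{so that}\quad
\chi(z)\psi(z)=\prod_{i=1}^d\Big(1-\frac1m\sum_{k=1}^m(\alpha_iz)^k\Big).
\]
Then $\|\chi\|_1\le m^d$ and $\|\chi\|_2\le m^{\max(d-1/2,0)}$. Each average in the last product has $l_1$ norm at most $1$ and $l_2$ norm at most $m^{-1/2}$. Hence $\|\chi\psi-1\|_2\le2^dm^{-1/2}$. Applying $\chi(L)\theta(L)$ to (\ref{model}) gives
\[
y_t-e_t=\mathbf a_*'\mathbf y_t+\mathbf b_*'\mathbf x_t+u_t,\qquad u_t=(\chi\psi-1)(L)e_t,
\]
where $\|\mathbf a_*\|_2\le B_y$, $\|\mathbf b_*\|_1\le B_x$ and $\E u_t^2\le C/m$.

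Consider the run that starts at time $H+1$. Put $\Delta_t=\hat y_t-(y_t-e_t)$ and $S_t=\|\mathbf y_t\|^2/(H+1)$. The standard regret bounds for projected gradient descent and for exponential weights \cite{Zinkevich,CBL} hold for every sequence. They give
\begin{align*}
\sum_tg_t\mathbf y_t'(\mathbf a_t-\mathbf a_*)&\le\frac{(H+1)B_y^2}{2\tau}+\frac\tau2\sum_tS_tg_t^2,\\
\sum_tg_t\mathbf x_t'(\mathbf b_t-\mathbf b_*)&\le\frac{B_x^2\log|\mathcal Z|}{\tau}+\frac\tau2\sum_tg_t^2 .
\end{align*}
The first term on each right-hand side is at most $Cm^{2d+1}\log r\le Cn/m$. The left-hand sides add up to $\sum_tg_t(\Delta_t+u_t)$. Now $g_t=\Delta_t-e_t$, and $e_t$ is independent of $(\Delta_t,u_t,S_t)$. Taking expectations and using $\Delta(\Delta+u)\ge(\Delta^2-u^2)/2$, we obtain
\[
\frac12\sum_t\E\Delta_t^2\le\frac{Cn}m+\frac\tau2\sum_t\E\big[(1+S_t)(\sigma^2+\Delta_t^2)\big].
\]
By (c) and (d), $y_t$ is a bounded variable plus a Gaussian variable of bounded variance. So every moment of $S_t$, and of $u_t$, is bounded. On $\{S_t\le m\}$ we have $\tau(1+S_t)/2\le1/4$. On the complement we use $\Delta_t^2\le Cm^{2d}(1+S_t)+2u_t^2$ and $1\le(S_t/m)^{2d}$, which give $\E[(1+S_t)\Delta_t^21\{S_t>m\}]\le C$. Hence $\sum_t\E\Delta_t^2\le Cn/m$.

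By stationarity, the errors at time $n+1$ of the $n+1-H\ge n/2$ runs have the same individual laws as $\Delta_{H+1},\dots,\Delta_{n+1}$. By convexity, the average forecast has $MSPE\le C/m$.

\emph{Lower bound.} Take $\phi=\theta=1$ and $\psi(z)=(1-z)^d$. Now let
\[
\ell=\Big\lfloor\frac{\log_2r}{4d+4}\Big\rfloor,\qquad m=\big\lceil(n/\ell)^{1/(2d+2)}\big\rceil .
\]
Let $k$ be the power of two in $[m^{2d+1},2m^{2d+1})$, and let $N=k(d+1)m\ge n/\ell$. Let $(\omega_{ib})$ be a $k\times k$ Hadamard matrix. Define
\[
P(z)=2^{-d}(1+z+\dots+z^{m-1})^{d+1},\qquad P_i(z)=P(z)\sum_{b=0}^{k-1}\omega_{ib}z^{b(d+1)m}.
\]
The polynomial $\psi P=2^{-d}(1-z^m)^d(1+\dots+z^{m-1})$ has degree less than $(d+1)m$ and coefficients in $[-1,1]$. So the coefficients of $\psi P_i$ form a vector in $[-1,1]^N$. The $P_i$ are orthogonal, with $\|P_i\|_2^2=k\|P\|_2^2$, and the Cauchy--Schwarz inequality gives $\|P\|_2^2\ge P(1)^2/((d+1)m)\ge ck$.

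The predictors are periodic, and a period consists of $\ell+1$ segments of length $N$. There is one predictor for each pair $(i,\xi)$ with $i\le k$ and $\xi\in\{\pm1\}^{\ell+1}$. On segment $l$ it equals the coefficient vector of $\xi_l\psi P_i$. Since $k\le Cr^{1-1/(2d+2)}$, we have $k2^{\ell+1}\le r$ for large $n$. The remaining predictors are zero. A common shift, uniform over the period, makes the predictors satisfy (c). For the prior, choose independent uniform sign vectors $\xi^{(i)}$, and give the coefficient $K/k$ to each predictor $(i,\xi^{(i)})$.

Consider the segment that contains time $n+1$. We reveal the shift, the signs belonging to the other $\ell$ segments of the period, all $e_t$ before the segment begins, and all responses in the segment up to time $n$. This can only decrease the Bayes risk. Since $\ell N\ge n$, the previous copy of the segment ended before time $1$. The observations before the segment are therefore determined by what has been revealed. Within the segment, inverting $\psi(L)$ recursively turns the responses into successive coordinates of
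\[
\tilde Y=\frac Kk\sum_{i=1}^k\varsigma_iP_i+e\in\R^N,
\]
where the $\varsigma_i$ are the unrevealed signs. These are $k$ orthogonal binary signals, each with signal-to-noise ratio $K^2\|P\|_2^2/(k\sigma^2)\ge c$. Hence $I(\varsigma;\tilde Y)\ge ck$.

Let $\delta_t$ be the Bayes value of $MSPE$ at position $t$ of the segment. By the chain rule and the Gaussian bound on entropy,
\[
ck\le\sum_{t=1}^N\big\{h(\tilde Y_t|\tilde Y_1,\dots,\tilde Y_{t-1})-h(e_t)\big\}\le\sum_{t=1}^N\frac{\delta_t}{2\sigma^2}.
\]
The position of time $n+1$ in its segment is uniform. The Bayes risk is thus at least $N^{-1}\sum_t\delta_t\ge c/m$, which is the required bound.
\end{proof}

\end{document}
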